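# Minimizing Seed Set for Full Coverage: An Approximation Scheme for Undirected Independent Cascade Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Some campaigns must reach every user of a social network. Long and Wong called this task *Full-Coverage* and solved it on deterministic networks. On a probabilistic network, one wants a smallest seed set, chosen in advance, that influences all users with probability at least $p$. We prove that this problem has a randomized polynomial-time approximation scheme, up to one extra seed, on undirected networks under the Independent Cascade model, provided that $p$ is at least a fixed positive constant. For every fixed $\epsilon>0$, a local search finds at most $(1+\epsilon)\mathrm{OPT}+1$ seeds that meet the threshold $p$ itself. The graph and its edge probabilities are arbitrary, and $p$ may be exponentially close to 1. We also prove that an additive error of $o(\sqrt n)$ on $n$ users is NP-hard to achieve. The analysis compares the coverage probability with an Ising partition function and shows that two seed sets with small marginal gains interact essentially along paths and cycles.

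## I. INTRODUCTION

In viral marketing, a few paid users, the *seeds*, start a cascade that spreads along social ties. Long and Wong [1] asked how few seeds suffice to influence $J$ users in expectation. They singled out the case in which $J$ is the whole population, called *Full-Coverage*, which is the natural goal of a public health warning, for instance.

On a deterministic network, Full-Coverage needs exactly one seed in each strongly connected component that no edge enters [1]. On a probabilistic network, the algorithm of [1] averages this optimum over sampled networks. The average is the cost to a planner who sees the random outcome first.

A planner who must commit in advance faces a different problem. Consider $m\ge 6$ separate couples, in which each partner influences the other with probability $0.9$. The average optimum is $1.01m$. A fixed seed set that reaches everyone with probability $1/2$ needs $2m-6$ seeds, because $0.9^7<1/2<0.9^6$. We therefore ask for a smallest *single* seed set that reaches everyone with probability at least $p$.

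The usual tool for seed minimization is the greedy covering algorithm, whose guarantees are logarithmic. To our knowledge, no sublogarithmic ratio was known for the present problem, even on undirected networks. We show that there the ratio can be brought arbitrarily close to 1.

Our contributions all concern undirected networks under the Independent Cascade model. Firstly, for fixed $\epsilon,p_0>0$ and any $p\ge p_0$, we find a feasible set of at most $(1+\epsilon)\mathrm{OPT}+1$ seeds in randomized polynomial time. Secondly, we prove that an additive error of $o(\sqrt n)$ is NP-hard, so the running time cannot be polynomial in $1/\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Thirdly, we prove the exchange property behind the algorithm. Local search schemes usually take their separators from planarity or geometry. Here the graph is arbitrary, and the separators come from a correlation inequality.

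Section II reviews earlier work, and Section III defines the problem and gives its basic properties. Section IV relates the coverage probability to sums over cuts. Section V presents and analyzes the algorithm, and Section VI concludes. The longer proofs are in the Appendix.

## II. RELATED WORK

### A. Diffusion Model and Seed Selection

In the *Independent Cascade (IC) model* [2], each arc $(u,v)$ is independently *live* with probability $w_{u,v}$. A seed set influences the nodes it reaches along live arcs. The network is *undirected* if $w_{u,v}=w_{v,u}$ for all pairs. A cascade tests at most one arc of each pair, so we may then equivalently let each undirected edge $e$ be live independently with probability $w_e$.

Greedy guarantees for expected influence appear in [1] and [3]; see also Wolsey [4]. Zhang et al. [5] introduced seed minimization with a probabilistic guarantee. Their general bound is for thresholds below the size of the target set, and has a logarithmic factor and an additive term that depends on concentration. They treat coverage of the whole target set only on one-way bipartite graphs. For influence maximization on undirected networks, greedy beats $1-1/e$ [6], but there is no approximation scheme unless $\mathrm P=\mathrm{NP}$ [7].

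### B. Reliability, Cuts and Local Search

Evaluating a given seed set is a network reliability problem, for which we use Karger's algorithm [8]. Choosing the set is a probabilistic analogue of source location with connectivity demands [9].

Several ideas in our proofs come from elsewhere. Source components drive the cluster-popping method [10], [11], and the induction in Property 1 is a standard one for independence polynomials [12]. Property 2(d) is an Ising version of the "monogamy" inequality for minimum cuts [13]. We derive it with the four-copy rotation of Ellis and Monroe [14]. Our paths and cycles resemble the structure of near-minimum cuts [15]. Analyzing local search through separators is due to Mustafa and Ray [16] and to Chan and Har-Peled [17].

## III. PROBLEM

### A. Problem Definition

Let $G(V,E)$ be an undirected IC network with $n$ nodes and rational edge probabilities. Let $Q(S)$ be the probability that $S$ influences all of $V$.

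*Problem 1 ($p$-Full-Coverage):* Given $G$ and a rational $p\in(0,1]$, find a smallest $S$ with $Q(S)\ge p$. Its size is denoted by OPT. ■

We contract all edges of probability 1, which changes nothing. The case $p=1$ then forces $S=V$, so we assume $p<1$.

*Theorem 1:* For some constant $c_0>0$, it is NP-hard to approximate OPT within an additive error of $c_0\sqrt n$, even for $p\ge1/2$. ■

### B. Properties

We write $T+v$ for $T\cup\{v\}$. The *risk* of $T$ is $h(T)=-\ln Q(T)$. When it is finite, we define the *gain* of $v$ and two related quantities:
$$\gamma_v(T)=h(T)-h(T+v),\qquad \gamma(T)=\max_v\gamma_v(T),\qquad r_T(v)=1-\frac{Q(T)}{Q(T+v)}.$$
The last one is defined whenever $Q(T+v)>0$.

*Property 1:* Let $Q(T)>0$ and $T\subseteq T'$. Then $\gamma_v(T')\le\gamma_v(T)$. Moreover, neither $h(T)$ nor $\gamma_v(T)$ increases if every node outside $T$ receives an additional edge of probability $z$ to a fixed node of $T$. ■

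*Proof.* We use independent arcs. A *source* is a strongly connected component that no live arc enters. A set influences everyone exactly when it meets every source. The event that $A$ is a source depends only on arcs with heads in $A$; let $\pi_A$ be its probability. The event that every source meets $T\cup A$ depends only on arcs with heads outside $T\cup A$. Hence
$$Q(T+v)-Q(T)=\sum_{A\ni v,\ A\cap T=\emptyset}\pi_A\,Q(T\cup A).$$
Writing $A=\{a_1=v,a_2,\dots\}$, we obtain
$$r_T(v)=\sum_{A\ni v,\ A\cap T=\emptyset}\pi_A\prod_{i=2}^{|A|}\bigl(1-r_{T+a_1+\dots+a_{i-1}}(a_i)\bigr)^{-1}.$$
Enlarging $T$ removes terms, and the additional edges multiply $\pi_A$ by $(1-z)^{|A|}$. By induction on $|V\setminus T|$, neither operation increases a factor of the product. So $r_T(v)$ and $\gamma_v(T)$ do not increase. The claim about $h(T)$ is clear. ■

We use two standard consequences. First, any nonempty set $B$ contains a node of gain at least $(h(T)-h(T\cup B))/|B|$. In particular, $\gamma(T)\ge h(T)/n$. Second, for disjoint $P_i\subseteq W$,
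$$\sum_i\bigl[h(W\setminus P_i)-h(W)\bigr]\le h\Bigl(W\setminus\bigcup_iP_i\Bigr)-h(W).\tag{1}$$

Next we introduce cut sums, which appear only in the analysis. Put $c_e=-\ln(1-w_e)$, and let $c(A)$ be the total $c$-weight of the edges leaving $A$. Thus $e^{-c(A)}$ is the probability that none of them is live. For nonempty $U\subseteq V$ and $X\subseteq U$, define
$$Z_U(X)=\sum_{A\subseteq V:\,A\cap U=X}e^{-c(A)},\qquad F_U(X)=\frac{Z_U(X)}{Z_U(\emptyset)},\qquad g(U)=\ln Z_U(\emptyset)\ge0 .$$
The $Z_U(X)$ are Ising partition functions. Let $\kappa_U=-\ln F_U$, and for disjoint $X,Y\subseteq U$ let
$$I_U(X:Y)=\kappa_U(X)+\kappa_U(Y)-\kappa_U(X\cup Y).$$

*Property 2:* Omitting the subscript $U$, we have:

(a) $F(X)=F(U\setminus X)$.

(b) $F(X)F(Y)\le F(X\cap Y)F(X\cup Y)$. In particular, $I\ge0$.

(c) $F(X)F(Y)\le F(X\setminus Y)F(Y\setminus X)$. In particular, $\kappa\ge0$.

(d) $I(X_1:X_2)+I(X_1:X_3)\le I(X_1:X_2\cup X_3)$ for disjoint $X_1,X_2,X_3$. ■

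By (a), (b) and (d), disjoint sets $X,Y_1,Y_2,\ldots$ satisfy
$$\sum_i I(X:Y_i)\le I(X:U\setminus X)=2\kappa(X).\tag{2}$$
For three sets $Y_i$, this reads
$$\prod_{i=1}^3F(X\cup Y_i)\le F(X)\prod_{i=1}^3F(Y_i).\tag{3}$$

We also need to change $U$. For $X\subseteq U\subseteq U'$, the definitions give
$$e^{g(U)-g(U')}F_U(X)=\sum_{Y\subseteq U'\setminus U}F_{U'}(X\cup Y),\tag{4}$$
where the prefactor lies between $1$ and $e^{g(U)}$. For $y\notin U$, define the odds
$$\omega=\omega_U(y\mid X)=\frac{F_{U+y}(X+y)}{F_{U+y}(X)},\qquad x=x_U(y)=\omega_U(y\mid\emptyset).$$
Then
$$\omega=xe^{I_{U+y}(X:y)},\qquad F_U(X)=F_{U+y}(X)\frac{1+\omega}{1+x},\qquad g(U)-g(U+y)=\ln(1+x).\tag{5}$$
By (b), the quantities $F_U(X)$, $\omega_U(y\mid X)$ and $x_U(y)$ do not increase when $U$ grows and $X$ is fixed.

## IV. COVERAGE CALCULATION

Fix $p_0\in(0,1)$ with $p\ge p_0$. Put $K=\max\{1,\ln(1/p_0)\}$ and $h^*=\ln(1/p)\le K$.

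### A. Estimating the Risk

*Lemma 1:* For nonempty $S$, an estimate $\hat f(S)$ within $\zeta$ of $\min\{h(S)/h^*,2\}$ can be computed with error probability $\delta$ in time polynomial in the input size, $1/\zeta$ and $\log(1/\delta)$. ■

*Proof.* The number $u=1-Q(S)$ is the probability that $G$ becomes disconnected after $S$ is contracted to one node. Karger's algorithm [8] is a fully polynomial randomized approximation scheme for $u$. The function $\min\{-\ln(1-u),2h^*\}$ is $e^{2K}$-Lipschitz and is constant for $u\ge 2h^*$. So a relative error of $\zeta e^{-2K}/8$ suffices. ■

### B. Comparison with Cut Sums

From now on, asymptotic notation refers to $\lambda\to0$. It is uniform over all networks and may depend on $K$ and the accuracy parameters.

*Lemma 2:* Whenever $T\neq\emptyset$, $v\notin T$ and $Q(T+v)>0$, we have $r_T(v)\le x_T(v)$. If $h(T)\le K$ and $\gamma(T)\le\lambda$ for a sufficiently small $\lambda>0$, then $g(T)\le2K$, all $x_T(v)\le2\lambda$, and
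$$\gamma_v(T')=g(T')-g(T'+v)+o(\lambda)\qquad\text{for all }T'\supseteq T,\ v\notin T'.\quad■$$

The error is small relative to the gain of a *single* seed. This is why the algorithm can meet the threshold $p$ without relaxing it.

## V. LOCAL SEARCH ALGORITHM

### A. Algorithm Framework

The constants $t,C,n_0$ depend only on $\epsilon$ and $p_0$, and are chosen below. Put $\zeta=1/(100n(t+1))$. Each set is estimated at most once, and its estimate is stored. We take $\hat f(V)=0$.

A nonempty set $S$ is *certified* if $\hat f(S)\le1-\zeta$. When the estimate is accurate, this implies $Q(S)\ge p$. Let $\Phi(S)=|S|+C\hat f(S)$.

**Algorithm 1** Local Search Framework

**Input:** an undirected network $G(V,E)$ and a threshold $p$.
**Output:** a seed set.

1. $S\leftarrow V$
2. **while** some certified $S'$ has $|S\triangle S'|\le t+1$ and $\Phi(S')\le\Phi(S)-\zeta$ **do** $S\leftarrow S'$
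3. **return** a smallest set among $S$ and the certified sets of size at most $n_0+1$

### B. Theoretical Analysis

The next two lemmas concern sets $S$ and $O$ satisfying
$$h(S),h(O)\le K,\qquad\gamma(S),\gamma(O)\le\lambda.\tag{6}$$
We write $W=S\cup O$. The first lemma says that almost all the protection that $O$ offers to a group of seeds of $S$ comes from two nodes.

*Lemma 3 (Two Nodes Suffice):* Assume (6) with $\lambda>0$ sufficiently small, and let $\emptyset\ne D\subseteq S\setminus O$. Then $F_W(D)=O(\lambda)$, and some $N\subseteq O\setminus S$ with $|N|\le2$ satisfies
$$F_{S\cup N}(D)\le F_W(D)+\lambda^{1.1}.\quad■$$

*Lemma 4 (Exchange):* For each $\varepsilon\in(0,1)$ there is an integer $t=2^{O(1/\varepsilon)}$ with the following property. For each $\eta>0$ there are $\lambda_0>0$ and $n_1$, depending only on $\varepsilon,\eta,K$, such that if (6) holds with $0<\lambda\le\lambda_0$, $|S|\ge n_1$ and $|O|\le(1-\varepsilon)|S|$, then some $S'$ satisfies $|S'|<|S|$, $|S\triangle S'|\le t$ and
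$$h(S')-h(S)\le\alpha\bigl(h(O)-h(S)\bigr)+\eta\lambda\quad\text{for some }\alpha\in\Bigl[\frac1{2|S|},\frac t{|S|}\Bigr].\quad■$$

*Theorem 2 (Approximation Scheme):* Fix $\epsilon,p_0\in(0,1)$. On every undirected IC network and for every $p\in[p_0,1)$, Algorithm 1 runs in polynomial time. With probability at least $1-2^{-n}$, it returns a set $S$ with
$$Q(S)\ge p\qquad\text{and}\qquad|S|\le(1+\epsilon)\,\mathrm{OPT}+1.\quad■$$

*Proof.* Apply Lemma 4 with $\varepsilon=\epsilon/6$ and $\eta=\min\{\varepsilon/2,1/(32t)\}$. Take $C=\lceil4K/\lambda_0\rceil$ and an integer
$$n_0\ge\max\{n_1,\ 4Ct,\ K/(\varepsilon\lambda_0),\ 2/\varepsilon\}.$$
There are $O(n/\zeta)$ iterations and polynomially many estimates. By Lemma 1, we may assume that all estimates are accurate.

Adding a best node to an optimal set gives a set $O_1$ of risk at most $h_0=(1-1/n)h^*$. Every set of risk at most $h_0$ is certified. So line 3 settles the case $\mathrm{OPT}\le n_0$.

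Let $S$ be the set at the end of the loop. Since $1/(1-3\varepsilon)\le1+\epsilon$, it remains to rule out that $|S|\ge n_0$ and $\mathrm{OPT}\le(1-3\varepsilon)|S|$. Suppose that both hold.

Adding a node does not improve $S$, so
$$\gamma:=\gamma(S)\le(2/C+2\zeta)h^*\le4h^*/C\le\lambda_0.$$
Obtain $O$ from $O_1$ by $j=\lceil\varepsilon|S|\rceil$ greedy additions, and let $\gamma'=\gamma(O)>0$. Then $|O|\le(1-\varepsilon)|S|$. Property 1 gives $h(O)\le h_0-j\gamma'$, and hence $\gamma'\le\lambda_0$.

Apply Lemma 4 with $\lambda=\max\{\gamma,\gamma'\}$. Since $\alpha j\ge\varepsilon/2\ge\eta$, we obtain a smaller set $S'$ with
$$\Delta:=h(S')-h(S)\le\alpha\bigl(h_0-h(S)\bigr)+\eta\gamma,\qquad\alpha\le\frac1{4C}.$$

*Case 1: $h_0-h(S)\ge2\eta\gamma$.* Then $h(S')\le h_0$, so $S'$ is certified. Also,
$$\Phi(S')-\Phi(S)\le-1+C(\alpha+\eta\gamma/h^*+2\zeta)\le-1/2.$$
So the loop would not have stopped.

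*Case 2: $h_0-h(S)<2\eta\gamma$.* Then $\Delta\le2\eta\gamma$. Since $\gamma\le h(S)$, we also have $h(S)\ge h^*/4$, and hence $\gamma\ge h^*/(4n)$.

Adding to $S'$ the nodes of $S\setminus S'$ and a best node for $S$ lowers its risk by at least $\Delta+\gamma$. One of these at most $t+1$ nodes, say $v$, therefore satisfies
$$h(S'+v)-h(S)\le\Delta-\frac{\Delta+\gamma}{t+1}\le-\frac{\gamma}{2(t+1)}\le-12\zeta h^*.$$
Thus $S'+v$ is certified, is no larger than $S$, and improves $\Phi$ by more than $\zeta$. Again the loop would not have stopped. ■

## VI. CONCLUSION

On undirected IC networks, with the required probability bounded below by a constant, Full-Coverage can be solved within a factor $1+\epsilon$ plus one seed. Theorem 1 excludes a fully polynomial scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The exponent of our running time is very large, so the result concerns approximability and is not a practical method. Our proof does not cover directed networks, the Linear Threshold model, thresholds $p$ that tend to zero, or $J<|V|$.

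## APPENDIX: PROOF OF LEMMAS/THEOREMS

### Proof of Theorem 1

For some $\delta>0$, the following is NP-hard [18]. Given an $m$-node graph $H$ of maximum degree 3 and an integer $y\le m$, decide whether its independence number is at least $y$ or at most $y-\delta m$.

Let $b=1/\lceil(2m)^{1/4}\rceil$, which is at most $1/4$ for large $m$. Give each edge of $H$ probability $1-b$. Join each node $v$ to a new hub with probability $1-b^{4-\deg v}$. Put $p=(1-b^4)^y\ge1/2$, so that $\ln(1/p)\le(y+1)b^4$.

If $H$ has an independent set of size $y$, its complement in the network is feasible. Hence $\mathrm{OPT}\le m+1-y$.

In the other case, add the hub to an optimal set, and let $Y$ be the set of unseeded nodes. Either $|Y|<y-\delta m/2$, or a maximal matching in $H[Y]$ has at least $\delta m/4$ edges.

Leaving only one node of $H$ unseeded causes failure with probability $b^4$. Leaving only two adjacent nodes unseeded causes failure with probability
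$$b^6+2b^4(1-b^3)\ge2b^4+b^6/2.$$
Given the matching, (1) with $W=V$ therefore yields $|Y|b^4+\delta mb^6/8\le(y+1)b^4$. In both alternatives, $\mathrm{OPT}\ge m-|Y|\ge m-y+\Omega(\sqrt m)$. ■

### Proof of Property 2

Part (a) follows from $c(A)=c(V\setminus A)$.

The four functions theorem [19] states that if nonnegative set functions satisfy $f_1(A)f_2(B)\le f_3(A\cap B)f_4(A\cup B)$ for all $A,B$, then their total sums satisfy the same inequality. Since $c$ is submodular, it applies to $e^{-c}$ restricted to the sets with traces $X$, $Y$, $X\cap Y$ and $X\cup Y$ on $U$. This gives (b). Part (c) is (b) for $X$ and $U\setminus Y$, combined with (a).

For (d), let $X_4=U\setminus(X_1\cup X_2\cup X_3)$. Encode four sets $A_1,\dots,A_4$ by vectors $\sigma_v\in\{\pm1\}^4$, whose $i$th coordinate is $-1$ when $v\in A_i$. Put $\tau_v=R\sigma_v$, where $R$ is the orthogonal matrix with diagonal entries $-1/2$ and all other entries $1/2$. Then
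$$\prod_{i=1}^4e^{-c(A_i)}=\text{const}\cdot\exp\Bigl(\tfrac12\sum_{uv\in E}c_{uv}\langle\tau_u,\tau_v\rangle\Bigr).$$

The possible values of $\tau_v$ are the eight vectors $\pm2e_i$ and the eight sign vectors whose coordinates have product 1. This set is invariant under changing two signs. So the sum of a monomial over it vanishes unless all four exponents have the same parity, and in that case every term is nonnegative.

Expand the exponential and sum over $\tau_v$ for $v\notin U$. The result is a convergent power series with nonnegative coefficients in the coordinates of $(\tau_u)_{u\in U}$.

Setting $\tau=2e_i$ on $X_i$ for each $i$ gives $\prod_{i\le4}Z(X_i)$. Changing the value on $X_4$ to $-2e_4$ cannot increase the series, and gives $Z(\emptyset)\prod_{i\le3}Z(X_i\cup X_4)$. By (a),
$$F(X_1\cup X_2)F(X_1\cup X_3)F(X_2\cup X_3)\le F(X_1)F(X_2)F(X_3)F(X_1\cup X_2\cup X_3),$$
which is (d). ■

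### Proof of Lemma 2

We first prove a version whose hypotheses concern cut sums.

*Lemma 5:* Let $h(T)\le K$, $g(T)\le3K$, and $x_T(y)\le M$ for all $y\notin T$. Then $x_T(v)-r_T(v)=o(M)$ as $M\to0$, uniformly in the network and in $v\notin T$. ■

*Proof.* Write $x_0=x_T(v)$ and $r=r_T(v)$. There are three parts.

**Part 1: reduction to three colors.** Let $U_0=T+v$. In the undirected live graph, let $\nu$ count the components that miss $U_0$, and let $\mathcal I$ be the event that the component of $v$ misses $T$. Counting unions of components gives
$$r=\Pr(\mathcal I\mid\nu=0),\qquad x_0=\frac{E[2^\nu1_{\mathcal I}]}{E[2^\nu]}.$$
Define also $x'=E[3^\nu1_{\mathcal I}]/E[3^\nu]$.

Reweighting by $2^\nu$ gives the random-cluster measure $\phi$ with cluster weight 2 on the graph with $U_0$ contracted. Under $\phi$, decreasing events are positively correlated [20, Theorem 3.8]. Hence
$$d_j=\phi(\nu\ge j\mid\mathcal I)-\phi(\nu\ge j)\ge0\quad\text{for all }j.$$
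It follows that
$$x_0-r=\frac{x_0d_1}{\phi(\nu=0)},\qquad x'-x_0\ge\frac{x_0d_1}{2E_\phi[(3/2)^\nu]}.$$
Therefore
$$r\le x_0\le x',\qquad x_0-r\le\frac{2}{Q(U_0)}\Bigl(E[3^\nu1_{\mathcal I}]-x_0E[3^\nu]\Bigr).\tag{7}$$
So far we have used only $Q(U_0)>0$.

Consider any order of $V\setminus U_0$. For a node $y$, let $U$ consist of $U_0$ and the predecessors of $y$. Put $\Lambda=\sum_y\ln(1+2x_U(y))$. By (5), $\Lambda\le6K$.

Adding $y$ to $U$ divides the corresponding expectation $E[3^\nu]$ by $1+2x'$, where $x'$ now refers to $(U,y)$. By (7), this factor is at least $1+2x_U(y)$. Thus $\Lambda\le\ln E[3^\nu]$.

We may assume $x_0\ge M^2$. By (7) and the two bounds on $\Lambda$, it suffices to find a random order for which
$$\ln E[3^\nu1_{\mathcal I}]\le\ln x_0+E\Lambda+o(1).\tag{8}$$

**Part 2: revealing one color.** We have $E[3^\nu1_{\mathcal I}]=\sum_\sigma e^{-c(\sigma)}$. The sum is over 3-colorings of $V$ that give $T$ one fixed color and $v$ another, and $c(\sigma)$ is the weight of the bichromatic edges.

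Draw $\sigma$ with probability proportional to its term. The logarithm of the sum equals the entropy of $\sigma$ minus $E\,c(\sigma)$. If $X_1,X_2,X_3$ are the color classes within $U$, put
$$\Psi_U=\tfrac12\sum_i\kappa_U(X_i)\ge0.$$
Then $\Psi_{U_0}=-\ln x_0$ and $\Psi_V=c(\sigma)$.

Condition on the colors in $U$, and let $y$ be the next node. Write $x=x_U(y)$ and $o_i=\omega_U(y\mid X_i)$, numbered so that $o_1\ge o_2\ge o_3\ge x$. Put
$$u=1/o_1=\omega_U(y\mid X_2\cup X_3),\qquad J=\ln(u/x)\ge0.$$
Property 2(d) gives $o_2o_3\le xu$. Hence $o_2\le u$ and $o_3\le x^{1/3}$.

By (5), if $y$ receives color $i$, then $\Psi$ increases by $-\ln b_i$, where
$$b_i=(1+x)^{3/2}\sqrt{\frac{o_i}{(1+o_1)(1+o_2)(1+o_3)}}.$$
Put $B=\sum_ib_i$, $\bar b_i=b_i/B$ and $\rho=B/(1+2x)$. Let $P$ be the conditional law of the color of $y$. Define the nonnegative quantities
$$\xi=\max\{\ln\rho,0\},\qquad\delta=\mathrm{KL}(P\,\|\,\bar b)+\max\{-\ln\rho,0\},$$
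where KL is relative entropy. The chain rule for entropy gives, for every order,
$$\ln E[3^\nu1_{\mathcal I}]=\ln x_0+\Lambda+\sum_yE(\xi-\delta).\tag{9}$$

Suppose that $x\le\mu$ with $\mu$ small, and put $\ell=\ln(1/\mu)$. We claim that
$$\xi\le2\mu^{1/6}J,\qquad E\bigl[\Psi_{U+y}-\Psi_U\mid\sigma|_U\bigr]\le36\delta+72x^{35/36}+\frac{144J}{\ell}.\tag{10}$$

For the first bound, write
$$B=(1+x)^{3/2}\,\frac{1+\sqrt{uo_2}+\sqrt{uo_3}}{\sqrt{(1+u)(1+o_2)(1+o_3)}}.$$
This shows $B\le1+2u$, so $\xi\le2(u-x)\le2uJ$. That suffices when $u\le\mu^{1/6}$.

If $u>\mu^{1/6}$, then $J\ge5\ell/6\ge1$. We have $1+\sqrt{uo_2}\le\sqrt{(1+u)(1+o_2)}$ and $(1+x)^{3/2}\le1+2x$. Hence $\rho\le1+\sqrt{o_3}$, and $\xi\le\mu^{1/6}\le\mu^{1/6}J$.

For the second bound, let $\theta=1/36$. The expected increase is $-\sum_iP_i\ln\bar b_i-\ln B$, and $B\ge\rho$. Jensen's inequality and $\bar b_2,\bar b_3\le\min\{1,u\}$ give
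$$-\theta\sum_iP_i\ln\bar b_i\le\mathrm{KL}(P\,\|\,\bar b)+\ln\sum_i\bar b_i^{1-\theta}\le\mathrm{KL}(P\,\|\,\bar b)+2\min\{1,u\}^{1-\theta}.$$
It remains to check that $\min\{1,u\}^{1-\theta}\le x^{1-\theta}+2J/\ell$. For $u\le\mu^{1/6}$, this follows from $u^{1-\theta}-x^{1-\theta}\le u^{1-\theta}J$. For larger $u$, it follows from $J\ge5\ell/6$. This proves (10).

Finally, put $U'=U+y$, and let $X'$ be the actual color class of $y$ in $U'$. Since $o_1$ is the largest odds, $J\le I_{U'}(y:U'\setminus X')$.

Now fix $U'$ and its coloring, and let $J_y$ be the value of $J$ when $y$ is revealed last. Applying (2) to the complement of each color class gives
$$\sum_{y\in U'\setminus U_0}J_y\le4\Psi_{U'}.\tag{11}$$

**Part 3: the order.** Let $\mu_j=M^{2^j}$ and $\ell_j=\ln(1/\mu_j)$. Obtain $U_{j+1}$ from $U_j$ by adding nodes whose current odds $x$ exceed $\mu_{j+1}$, until there are none. Eventually $U_j=V$. By (5),
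$$|U_{j+1}\setminus U_j|\le6K\mu_j^{-2}\le\mu_j^{-3}.$$

In stage $j$, we reveal $U_{j+1}\setminus U_j$ in a uniformly random order, independent of $\sigma$. Throughout this stage, $x\le\mu_j$. The odds sum to at most $6K$, so Hölder's inequality gives $\sum x^{35/36}=O(\mu_j^{-1/12})$.

Let $\psi_i$ be the expectation of $\Psi$ after $i$ steps of the stage. Given the set of the first $i$ nodes, the last of them is uniform. So (11) gives $EJ\le4\psi_i/i$ at step $i$. By (10),
$$\Bigl(1-\frac{576}{i\ell_j}\Bigr)\psi_i\le\psi_{i-1}+E\bigl[36\delta+72x^{35/36}\bigr].$$

Let $\mathcal D$ be the expected sum of $\delta$ over all stages. Within a stage, $\sum_i1/i\le4\ell_j$. Hence
$$\max_i\psi_i=O\bigl(\psi_0+\mathcal D+\mu_j^{-1/12}\bigr).$$
Initially, $\Psi\le2\ln(1/M)$. By induction, $\psi_i\le C_1^{j+1}(\mathcal D+\mu_j^{-1/12})$ throughout stage $j$, where $C_1$ depends only on $K$. Therefore
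$$\sum_yE\xi\le\sum_{j\ge0}32\,\ell_j\,\mu_j^{1/6}C_1^{j+1}\bigl(\mathcal D+\mu_j^{-1/12}\bigr)=o(1)\,(1+\mathcal D).$$
For small $M$, the coefficient of $\mathcal D$ is at most 1. Averaging (9) over the order now proves (8). ■

We return to Lemma 2. Its first assertion is in (7).

Add the edges of probability $z\in[0,1)$ described in Property 1. For every $z$, we still have $h(T)\le K$ and $r_T(v)\le\lambda$. Let $M(z)=\max_vx_T(v)$.

Suppose that $M(z)\le3\lambda$ and $g(T)\le3K$. By Lemma 5, at each superset of $T$, a node of largest odds satisfies $x\le2r$. Hence $M(z)\le2\lambda$. Adding such nodes one at a time until we reach $V$ also gives $g(T)\le2h(T)\le2K$.

By continuity, the set of $z$ with $M(z)\le2\lambda$ and $g(T)\le2K$ is therefore both open and closed in $[0,1)$. It contains all $z$ near 1, so it contains 0. The last assertion follows from Lemma 5 at $T'$ with $M=2\lambda$. ■

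### Proof of Lemma 3

Lemma 2 applies to both $S$ and $O$. For $s\in D$, (4) gives $F_W(D)\le e^{2K}x_O(s)=O(\lambda)$.

We may assume $|O\setminus S|\ge3$. Choose a pair $N=\{o_1,o_2\}\subseteq O\setminus S$ minimizing $Z_{S\cup N}(D)$, and let $m=F_{S\cup N}(D)$. We may assume $m\ge\lambda^{1.2}$.

Firstly, we show that every other node has little effect. Let $o_3$ be another node of $O\setminus S$, and put $U=S\cup N+o_3$. By the choice of $N$, the value $F_U(D+o_3)$ is the smallest of the three values $F_U(D+o_i)$. Since $F_U(\{o_i\})\le2\lambda$, (3) gives
$$F_U(D+o_3)\le2\lambda F_U(D)^{1/3}.$$
Also, $F_U(D)\le m\le F_U(D)+F_U(D+o_3)$. It follows that $F_U(D)\ge m/2$ and
$$\omega_{S\cup N}(o_3\mid D)\le\beta:=4\lambda^{0.2}.$$

Secondly, we bound the joint effect of these nodes. Starting from $S\cup N$, we add them in stages $j=0,1,\dots$. Let $\beta_j=\beta^{2^j}$. Stage $j$ starts with all remaining odds $\omega(\cdot\mid D)$ at most $\beta_j$. It adds nodes of $O$ whose current odds exceed $\beta_{j+1}$, until none remains or $\lceil\beta_j^{-3}\rceil$ have been added.

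Let $\kappa^-$ and $\kappa^+$ be the values of $\kappa(D)$ before and after the stage. To compare them, insert the same nodes in a uniformly random order. By (5), inserting $o$ increases $\kappa(D)$ by
$$\ln\frac{1+\omega}{1+x}\le\omega-x\le\beta_j\,I(D:o).$$
By (2), the expectation of $I(D:o)$ at step $i$ is at most $2\kappa^+/i$. Hence
$$\kappa^+-\kappa^-=O\bigl(\beta_j\ln(1/\beta_j)\bigr)\,\kappa^+.$$
Initially, $\kappa(D)\le1.2\ln(1/\lambda)$. So its total increase, up to the end of any stage, is $O(\lambda^{0.2}\ln^2(1/\lambda))\le1$.

By (5), the sum of $\ln(1+\omega)$ over a stage equals the increase of $\kappa(D)$ plus the decrease of $g$. This is at most $1+2K$. A stage that reached its size limit would make the sum at least $1/(2\beta_j)$, which is impossible. So each stage establishes the hypothesis of the next, and the process ends at $W$.

We conclude that
$$m\le F_W(D)\bigl(1+O(\lambda^{0.2}\ln^2(1/\lambda))\bigr)\le F_W(D)+\lambda^{1.1}.\quad■$$

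### Proof of Lemma 4

There are five parts. In the first three, we split most of $S\setminus O$ into small pieces and give them disjoint sets of replacements in $O$. In the last two, we combine a bounded number of these exchanges.

Put $q=\lceil8/\varepsilon\rceil$, $\Gamma=2^{q+5}$ and $t=q2^{2q+8}$. For $\emptyset\ne D\subseteq S\setminus O$ and $N\subseteq O\setminus S$, define the *excess*
$$\mathrm{ex}_D(N)=F_{S\cup N}(D)-F_W(D)\ge0.$$
It does not increase when $N$ grows.

Every set $U$ below satisfies $S\subseteq U\subseteq W$ and $|U\setminus S|=O(1)$. We use three facts about sets $X\subseteq U$.

- **(F1)** If $\emptyset\ne X\subseteq U\setminus S$, then $F_U(X)=O(\lambda)$.
- **(F2)** Let $N\subseteq U\setminus S$ and $\mathrm{ex}_D(N)=O(\lambda)$. If $X\cap S=D$ and $X\cap N=\emptyset$, then $F_U(X)=O(\lambda)$.
- **(F3)** If moreover $X\ne D$, then $F_U(X)=O(\mathrm{ex}_D(N)+\lambda^2)$.

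The first two follow from (4) and Lemmas 2 and 3. For (F3), (4) gives
$$\sum_{Y\subseteq U\setminus(S\cup N)}\bigl[F_U(D\cup Y)-F_U(D)F_U(Y)\bigr]\le e^{2K}\mathrm{ex}_D(N).$$
Every term is nonnegative by Property 2(b), and $F_U(D)F_U(Y)=O(\lambda^2)$ for $Y\ne\emptyset$.

**Part 1: links.** Let $a_i=\Gamma^{i-q-1}/10$ for $1\le i\le q+1$. Each $s\in S\setminus O$ determines two numbers, $\mathrm{ex}_s(\emptyset)$ and $\min_{|N|\le1}\mathrm{ex}_s(N)$. One of the $q$ intervals $(\lambda^{1+a_{i+1}},\lambda^{1+a_i}]$ contains at most $2|S|/q$ of these numbers. Fix $a=a_i$ for this interval, and discard the nodes that have a number in it. Discarded nodes will simply remain seeds.

For each remaining $s$, let $N(s)$ be a smallest set with $\mathrm{ex}_s(N(s))\le\lambda^{1+\Gamma a}$. We call its members the *links* of $s$. Since $\Gamma a\le0.1$, Lemma 3 gives $|N(s)|\le2$. By the choice of interval, deleting a link $o$ raises the excess above $\lambda^{1+a}$. So (4) gives
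$$F_{S\cup N(s)}(\{s,o\})\ge\lambda^{1+a}/2.\tag{12}$$

Call $X\subseteq U$ *$j$-warm* if $F_U(X)=\Omega(\lambda^{1+ja})$, and *warm* if this holds with $j<\Gamma$. Property 2(c) gives the following rule.

> **Subtraction rule.** If $X$ is $j$-warm, $Y$ is $j'$-warm and $F_U(Y\setminus X)=O(\lambda)$, then $X\setminus Y$ is $(j+j')$-warm.

For small $\lambda$, two configurations are impossible.

- **(N1)** A warm set $X\ne\{s\}$ with $X\cap S=\{s\}$ and $X\cap N(s)=\emptyset$. This contradicts (F3).
- **(N2)** Disjoint sets $X,Y_1,Y_2,Y_3$, each with $F_U=O(\lambda)$, such that all $X\cup Y_i$ are warm. By (3), this would give $\lambda^{3.3}=O(\lambda^4)$.

A *witness* for $o$ is a 1-warm set $X\ni o$ such that every nonempty subset of $X\setminus\{o\}$ has $F_U=O(\lambda)$. Let $o\in N(s)\subseteq U$. By (12), (4), (F1) and (F2), there is a witness $X_{s,o}\subseteq U$ with
$$X_{s,o}\cap S=\{s\},\qquad X_{s,o}\cap N(s)=\{o\}.$$

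We claim that no $o$ is a link of three nodes $s_1,s_2,s_3$. Otherwise, take $U=S\cup\bigcup_iN(s_i)$ and start with $X_{s_i,o}$. If this set contains another node $o'$ of $U\setminus S$, then $N(s_j)=\{o,o'\}$ for some $j\ne i$. Subtracting $X_{s_j,o'}$ removes $o'$ and keeps $s_i$ and $o$. After at most two subtractions, $\{s_i,o\}$ is 3-warm. This holds for each $i$, contradicting (N2).

Join two remaining nodes if they share a link. This graph has maximum degree 2, so it consists of paths and cycles. After we discard at most $2|S|/q$ further nodes, its components have at most $q$ nodes each. We call them *pieces*. Different pieces have disjoint links, and at most $\varepsilon|S|/2$ nodes have been discarded in total.

**Part 2: guards.** For a piece $P$, let $L_P=\bigcup_{s\in P}N(s)$. Choose its *guard* $O_P$, with $L_P\subseteq O_P\subseteq O\setminus S$, to minimize
$$\sum_{\emptyset\ne D\subseteq P}\mathrm{ex}_D(O_P)+\lambda^{1+a}|O_P\setminus L_P|.$$
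Taking two nodes for each $D$ from Lemma 3 shows that the minimum is at most $2^{q+2}\lambda^{1+a}$. Hence
$$|O_P|\le2^{q+3},\qquad\mathrm{ex}_D(O_P)=O(\lambda^{1+a})\quad(\emptyset\ne D\subseteq P).\tag{13}$$

For $o\in O_P\setminus L_P$, minimality gives a nonempty $D\subseteq P$ with $F_{S\cup O_P}(D+o)\ge2^{-q}\lambda^{1+a}$. As before, every $U\supseteq S\cup O_P$ contains a witness $X$ for $o$ with
$$\emptyset\ne X\cap S\subseteq P,\qquad X\cap O_P=\{o\}.\tag{14}$$
Thus every member of $O_P$, whether a link or not, has a witness whose intersection with $S$ is a nonempty subset of $P$.

**Part 3: guards are disjoint.** Suppose that $o\in O_P\cap O_{P'}$ with $P\ne P'$. The links of the two pieces are disjoint, so we may assume $o\notin L_P$. Work in $U=S\cup O_P\cup O_{P'}$, and let $X'$ be a witness for $o$ belonging to $P'$.

We start with a 1-warm set $X$ satisfying (14) and remove its nodes in $S$ one at a time. Suppose that $X$ is $j$-warm and $|X\cap S|\ge2$. Pick $s\in X\cap S$. Since $P$ is connected, $s$ has a link $o_s$, and $o_s\notin X$. Let $X_s=X_{s,o_s}$.

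We construct a 2-warm set $Y$ with $Y\cap S=\{s\}$, $o_s\in Y$ and $o\notin Y$. There are three cases.

- If $o\notin X_s$, take $Y=X_s$.
- If $o\in X_s$ and $o_s\notin X'$, take $Y=X_s\setminus X'$. The subtraction rule applies because $X'\setminus X_s$ is a nonempty subset of $X'\setminus\{o\}$.
- The case $o\in X_s$ and $o_s\in X'$ cannot occur. Indeed, (F2) applies to $X\setminus X'$, so $X''=X'\setminus X$ is $(j+1)$-warm. It contains $o_s$ but not $o$. Since $X''\setminus X_s$ is a nonempty subset of $X'\setminus\{o\}$, the set $X_s\setminus X''$ is $(j+2)$-warm. It contains $s$ and $o$ and avoids $N(s)$, contradicting (N1).

Now $Y\setminus X$ is nonempty and avoids $S$. By (F1), the set $X\setminus Y$ is $(j+2)$-warm. It still satisfies (14), and it has lost $s$.

After fewer than $q$ steps, we obtain a warm set that contains $o$, has exactly one node in $S$, and avoids the links of that node. This contradicts (N1).

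**Part 4: choosing the exchanges.** A *move* is a pair $(P,O_P)$. We also create a move $(\emptyset,\{o\})$ for each $o\in O\setminus S$ that lies in no guard. Order all moves as $(P_i,O_i)$, and put
$$d_i=|O_i|-|P_i|,\qquad\Delta_i=\bigl[h(W\setminus P_i)-h(W)\bigr]-\Bigl[h\Bigl(S\cup\bigcup_{j<i}O_j\Bigr)-h\Bigl(S\cup\bigcup_{j\le i}O_j\Bigr)\Bigr].$$
By Property 1 and (6), $|\Delta_i|=O(\lambda)$. The sets $O_i$ partition $O\setminus S$, so counting and (1) give
$$\sum_id_i\le-\varepsilon|S|/2,\qquad\sum_i\Delta_i\le h(O)-h(S).$$
The number of moves lies between $\varepsilon|S|/(2q)$ and $2|S|$.

Let $\eta'=\eta/(4t)$. The *type* of a move consists of $d_i$ and the value $\Delta_i$ rounded up to a multiple of $\eta'\lambda$. The number of types is bounded. Delete all types with fewer than $t+2^{qt+1}+1$ moves. This removes a bounded number of moves; let $m_0$ moves remain. For large $|S|$, their mean $d_i$ is at most $-1/q$, and their mean rounded $\Delta_i$ is at most
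$$\frac{h(O)-h(S)}{m_0}+2\eta'\lambda.$$

Minimize the mean rounded value over all distributions on the remaining types whose mean $d$ is at most $-1/q$. An optimal vertex of this linear program uses either one type, or two types with mean $d$ exactly $-1/q$. In the latter case, its weights are multiples of $1/(q|d-d'|)$, where $d,d'$ are the size changes of the two types. We therefore obtain a list of $m\le q2^{q+4}$ types such that any moves of these types satisfy
$$\sum d_i<0,\qquad\sum\Delta_i\le\alpha\bigl(h(O)-h(S)\bigr)+\frac{\eta\lambda}2,\qquad\alpha=\frac m{m_0}\in\Bigl[\frac1{2|S|},\frac t{|S|}\Bigr].\tag{15}$$

We choose distinct moves of these types one after another. Renumber them $1,\dots,m$, keeping their values $\Delta_i$, and put $U_i=S\cup O_1\cup\dots\cup O_i$. We maintain the condition
$$F_{U_i}(D)\le\lambda^{1+a}\quad\text{for all }D\subseteq P_1\cup\dots\cup P_i\text{ meeting at least two pieces}.\tag{16}$$

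At step $i$, fix a nonempty $A\subseteq P_1\cup\dots\cup P_{i-1}$. By (13) and (16), $F_{U_{i-1}}(A)=O(\lambda)$. Say that $A$ *blocks* an unused move $(P,O_P)$ if
$$F_{U_{i-1}\cup O_P}(A\cup D)>\lambda^{1+a}\quad\text{for some nonempty }D\subseteq P.$$

We claim that $A$ blocks at most two moves. Suppose that it blocks three, with sets $D_1,D_2,D_3$. Let $U$ consist of $U_{i-1}$ and their three guards. By (4), each $A\cup D_j$ extends to a 1-warm subset of $U$ whose additional nodes lie in the other two guards.

Subtract witnesses for these additional nodes one at a time. Each witness meets $S$ in a nonempty set disjoint from $A\cup D_j$. So the subtraction rule applies and leaves $A\cup D_j$ intact. At most $2^{q+4}$ subtractions are needed, so all three sets $A\cup D_j$ are warm. This contradicts (N2).

Thus at most $2^{qt+1}$ moves are blocked. An unused and unblocked move of the required type is available, and choosing it preserves (16).

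**Part 5: the combined exchange.** Let $P^*=P_1\cup\dots\cup P_m$ and $S'=U_m\setminus P^*$. Then $|S'|<|S|$ and $|S\triangle S'|\le t$. By (4), (13) and (16),
$$e^{g(S')-g(U_m)}=\sum_{D\subseteq P^*}F_{U_m}(D)\le1+\sum_{i=1}^m\ \sum_{\emptyset\ne D\subseteq P_i}F_W(D)+o(\lambda).$$
The inner sum equals $e^{g(W\setminus P_i)-g(W)}-1$. Since $W\setminus P_i\supseteq O$, Lemma 2 shows that it is $h(W\setminus P_i)-h(W)+o(\lambda)$. In particular, $g(S')-g(U_m)=O(\lambda)$.

Remove the nodes of $P^*$ from $U_m$ one at a time. At each step $r\le x=O(\lambda)$, so the risk stays finite and grows by at most the growth of $g$ plus $O(\lambda^2)$. Hence
$$h(S')-h(U_m)\le\sum_{i=1}^m\bigl[h(W\setminus P_i)-h(W)\bigr]+o(\lambda).$$

By Property 1, $h(S)-h(U_m)$ is at least the sum of the second brackets in the chosen values $\Delta_i$. Therefore
$$h(S')-h(S)\le\sum_{i=1}^m\Delta_i+o(\lambda).$$
For sufficiently small $\lambda$, (15) completes the proof. ■
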